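# Three Keys versus Four: The Cost of Approximating Uniform Operational Query Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the uniform-operations semantics for consistent query answering, a database is repaired by repeatedly deleting a conflicting fact, or a conflicting pair of facts, chosen uniformly at random. For keys and conjunctive queries (CQs), the probability of an answer admits a fully polynomial-time randomized approximation scheme (FPRAS) in data complexity. However, the degree of the polynomial grows with the number of keys and of query atoms, even when the query can be evaluated by a few lookups. We ask for which sets of keys this is unavoidable, and give a dichotomy. It is governed by the *overlap*, the largest number of minimal keys on which two distinct facts can agree. If the overlap is at most three, then every projection-free CQ has an FPRAS whose running time is linear in the size $n$ of the database, up to polylogarithmic factors. If the overlap is at least four, then, under the randomized exponential time hypothesis, certain projection-free CQs with self-joins and $m$ atoms need time $n^{\Omega(m)}$ for all large $m$, even to be approximated within a factor $n^{\Omega(m)}$. The algorithm rests on a curvature inequality for the repairing process. The lower bound shows that, with four overlapping keys, the process amplifies its own noise into random bits and evaluates a Boolean circuit on them.

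## 1 Introduction

Consistent query answering (CQA) gives meaning to queries over a database that violates its constraints by evaluating them over its repairs [1]. In the operational approach [4], a repair is the outcome of a random sequence of operations, and each candidate answer receives a probability. Calautti, Livshits, Pieris, and Schneider [5] studied three uniform ways of choosing the operations. Their central result concerns *uniform operations*, where all the operations available at a step are equally likely. It states that the probability of an answer to a CQ admits an FPRAS under arbitrary keys, whereas earlier schemes were confined to primary keys [3]. Their subsequent work [6] treats combined complexity, for primary keys and the other two distributions.

The scheme of [5] samples repairs and counts how many of them entail the answer. With $k$ keys per relation and $m$ atoms, the probability can be as small as $n^{-\Omega(km)}$, and then the scheme needs that many samples. This happens even if the query only asks whether $m$ given facts survive. For primary keys the cost is easily avoided, since the blocks are repaired independently. With several keys, conflicts propagate through the whole relation. This raises a question that, to our knowledge, has not been considered:

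*For which sets of keys can the probability of an answer be approximated at about the cost of sampling a single repair?*

We answer it in terms of the overlap of the keys. Our findings are as follows.

1. For all keys, a non-zero probability is at least $(e^3n)^{-km}$ (Proposition 3.3). This makes the bound behind [5] explicit, and closes a gap in its proof.
2. For overlap at most three, every projection-free CQ admits a near-linear time FPRAS. For a general CQ the time is $\tilde O(w(n+w))$, for fixed error and confidence, once its $w$ witnesses are listed (Theorem 4.1).
3. For every set of keys of overlap at least four, the exponent must grow linearly with $m$ on a family of projection-free CQs with self-joins, assuming the randomized exponential time hypothesis. For $k\ge5$ single-attribute keys and one further attribute, it must grow linearly with $km$, so plain sampling is optimal up to a constant factor in the exponent (Theorem 5.1).

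For example, the relation $\mathrm{Emp}(\mathrm{id},\mathrm{ssn},\mathrm{email},\mathrm{phone})$, where each attribute is a key, has overlap three. Adding a non-key attribute $\mathrm{name}$ moves it to the hard side.

We borrow several ideas. The estimator combines likelihood weighting [11] with the partition by first witness of Karp, Luby, and Madras [13]. Deriving concentration from a curvature inequality is the method of Bakry and Émery [2]; see [15] for Markov chains. The repairing process is a variant of random greedy matching, whose stability under deletions is known [17]. The threshold is analogous to the one in Friedman's urn [9], and contests decided by small fluctuations appear in the OK Corral model [14]. Greedy independent sets are known to simulate circuits [7]. The curvature inequality for this process and the reduction are, to our knowledge, new.

## 2 Preliminaries

**Databases and Keys.** A database $D$ is a finite set of facts, and $n=|D|$. We identify a key of a relation name $R$ with its left-hand side, a set of attributes of $R$. Two distinct $R$-facts *conflict*, or are *neighbors*, written $u\sim v$, if they agree on some key of $R$. A set of facts is *consistent* if it contains no conflict. Dropping a key that contains another key does not change the conflicts, so we assume that all keys in the set $\Sigma$ are minimal. We write $k\ge 1$ for the largest number of keys of a relation name.

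A *block* is a maximal set of $R$-facts that agree on a given key. It is a clique of the conflict graph, and the neighbors of a fact are covered by $k$ blocks. The *overlap* of $\Sigma$ is
$$\mathsf{ov}(\Sigma)=\max_{R,\ A\in\mathsf{att}(R)}\big|\{K : K\text{ is a key of }R\text{ and }A\notin K\}\big|.$$
Two distinct facts differ on some attribute, so they agree on at most $\mathsf{ov}(\Sigma)$ keys.

**Conjunctive Queries.** Let $Q(\bar x)$ be a CQ with $m$ atoms. A *witness* for a tuple $\bar c$ is a consistent set $h(Q)\subseteq D$, where $h$ is a homomorphism with $h(\bar x)=\bar c$. The query is *full*, or projection-free, if all its variables are answer variables. In that case there is at most one witness, and it is found by $m$ lookups.

**Uniform Operations.** An operation is *justified* if it deletes two conflicting facts, or one fact that is in a conflict. Starting from $D$, apply a uniformly random justified operation until none is left, and call the result $\mathsf{Rep}(D)$. This is the generator $M^{\mathsf{uo}}_\Sigma$ of [5]. The problem $\mathsf{OCQA}(\Sigma,M^{\mathsf{uo}}_\Sigma,Q)$ takes $D$ and $\bar c$, and asks for
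$$\mathsf P=\Pr[\bar c\in Q(\mathsf{Rep}(D))].$$
An FPRAS returns a value within $(1\pm\epsilon)\mathsf P$ with probability at least $1-\delta$. For a consistent $W\subseteq D$, let $p_W=\Pr[W\subseteq\mathsf{Rep}(D)]$.

We work in data complexity. The notation $\tilde O$ hides polylogarithmic factors whose degree may depend on $\Sigma$ and $Q$. The *randomized exponential time hypothesis* (rETH, after [12]) says that, for some $\eta>0$, no bounded-error algorithm decides 3SAT on $r$ variables in time $O(2^{\eta r})$. Logarithms are natural.

**Two Tail Bounds.** We use the following standard facts.

- *Freedman's inequality* [10, 16]. Let $\mathcal M$ be a martingale with jumps at most $b$ and predictable quadratic variation $\langle\mathcal M\rangle$. The probability that $|\mathcal M_t-\mathcal M_0|\ge a$ and $\langle\mathcal M\rangle_t\le v$ for some $t$ is at most $2\exp(-a^2/(2v+2ab))$.
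- *Khasminskii's lemma.* Let $Y=\int_0^\infty\psi(t,S_t)\,dt$ for a Markov process $S_t$ and $\psi\ge0$. Suppose that the remaining integral has expectation at most $b$ from every time and state. Then $\mathbb E Y^j\le j!\,b^j$, and hence $\Pr[Y>2bz]\le2e^{-z}$.

## 3 Repairing in Continuous Time

A *move* of a set $S$ of facts is a singleton $\{v\}\subseteq S$ or a conflicting pair in $S$. Give each move an independent Poisson clock of rate one. The *run* on $S$ is the process $(S_t)_{t\ge0}$ with $S_0=S$ in which, whenever the clock of a move $o\subseteq S_t$ rings, the facts of $o$ are removed. The facts of $S_t$ are *alive*. A fact is *kept* if it is removed by its own singleton clock while it has no alive neighbor.

For a consistent $W\subseteq D$, consider the run on $D\setminus W$. Let $d_f(S)$ be the number of neighbors of $f$ in $S$, and define
$$\lambda_W(S)=\sum_{f\in W}\big(d_f(S)+\mathbf 1[d_f(S)>0]\big),\qquad Z_W=\exp\Big(-\int_0^\infty\lambda_W(S_t)\,dt\Big).$$
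Let $R_W$ consist of $W$ and of the kept facts that have no neighbor in $W$.

**Lemma 3.1.** *For every family $\mathcal A$ of databases,*
$$\Pr[W\subseteq\mathsf{Rep}(D)\text{ and }\mathsf{Rep}(D)\in\mathcal A]=\mathbb E\big[Z_W\mathbf 1[R_W\in\mathcal A]\big].$$
*In particular, $p_W=\mathbb EZ_W$.*

*Proof.* In the run on $D$, let $D_t$ consist of the alive and the kept facts. A kept fact has no neighbor in $D_t$. Thus $D_t$ changes exactly by its justified operations, each at rate one, and the final set of kept facts is distributed as $\mathsf{Rep}(D)$.

Drive the runs on $D$ and on $D\setminus W$ by the same clocks. Call a ring *harmful* if, for some $f\in W$, it is a ring of $\{f,v\}$ with $v$ alive in the second run, or of $\{f\}$ while $f$ has a neighbor alive in the second run. The runs agree outside $W$ until the first harmful ring, which removes a fact of $W$ without keeping it. If there is no harmful ring, the first run keeps exactly $R_W$. Given the second run, this has probability $Z_W$. ∎

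**Lemma 3.2.** *Let a run start with $\mu$ facts of a clique $K$, and let $x(t)=\mathbb E|S_t\cap K|$. Then $x(t)\le\mu/(1+\mu t)$ and, for $0<T\le1$,*
$$\int_0^\infty x\le\log(1+\mu)+1,\qquad\int_T^\infty x\le\log\frac1T+1,\qquad\int_0^\infty\min(1,x)\le2.$$

*Proof.* With $X=|S_t\cap K|$, each alive fact of $K$ is removed at rate at least $X$. Hence $x'\le-\mathbb EX^2\le-\max(x^2,x)$. This gives the first bound, and $x(t)\le e^{1-t}$ for $t\ge1$. The rest follows by integration. ∎

**Proposition 3.3.** *For every set of keys and every consistent $W\subseteq D$, we have $p_W\ge(e^3n)^{-k|W|}$.*

*Proof.* Cover the neighbors of each $f\in W$ by $k$ cliques of fewer than $n$ facts. By Lemma 3.2, $\mathbb E\int\lambda_W(S_t)\,dt\le k|W|(\log n+3)$. Apply Jensen's inequality to $p_W=\mathbb EZ_W$. ∎

An inverse-polynomial bound is stated in [5, Proposition 7.3]. Its proof, in Appendix D.2 of the arXiv version, treats a product of the form $\prod_{j\le n}(1+5k/\sqrt j)$ as if it had only $\sqrt n$ factors. The product is $e^{\Theta(\sqrt n)}$, so that argument does not give a polynomial. Proposition 3.3 confirms the statement independently.

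**Lemma 3.4.** *For bounded $|W|$, we can sample in expected time $\tilde O(n)$ a pair $(\bar Z_W,R_W)$, where $\bar Z_W$ is the conditional expectation of $Z_W$ given data that determine $R_W$.*

*Proof.* Maintain the alive facts of each block. Propose each alive singleton at rate one, and each alive pair at rate one *per block* containing it. Accept a singleton always, and a pair that lies in $j$ blocks with probability $1/j$. This simulates the run with at most $kn$ proposals in expectation. Each takes time $O(\log n)$ using a search tree over the block weights.

Let $r_i$ be the total proposal rate, and $\lambda_i$ the value of $\lambda_W$, before the $i$-th proposal. Given the proposals and their outcomes, the waiting times are independent exponentials of rates $r_i$. Hence $\bar Z_W=\prod_i r_i/(r_i+\lambda_i)$, which we compute in floating point with logarithmically many bits. ∎

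**Our Main Objective.** For full CQs, Proposition 3.3 and Lemma 3.4 (with $W=\emptyset$) show that plain sampling takes time $\tilde O(n^{km+1}\epsilon^{-2}\log\frac1\delta)$. We determine for which $\Sigma$ the exponent can be made independent of $m$.

## 4 Small Overlap

We start with the positive side of the dichotomy.

**Theorem 4.1.** *Let $\Sigma$ be a set of keys with $\mathsf{ov}(\Sigma)\le3$, and let $Q$ be a CQ.*

1. *Given the list of the $w\ge1$ witnesses, $\mathsf{OCQA}(\Sigma,M_\Sigma^{\mathsf{uo}},Q)$ admits an FPRAS running in time $\tilde O(w(n+w)\epsilon^{-2}\log\frac1\delta)$.*
2. *If $Q$ is full, it admits an FPRAS running in time $\tilde O(n\epsilon^{-2}\log\frac1\delta)$.*

We show that $Z_W$ is almost never much larger than its mean. The overlap enters through the following spectral fact. For a set $S$ of facts, let $A$ be the adjacency matrix of its conflict graph, $d_v=d_v(S)$, and $\Delta=\mathrm{diag}(d_v)$.

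**Lemma 4.2.** *If $\mathsf{ov}(\Sigma)\le3$, then $x^\top(\Delta+2A)x\ge-\sum_v\min(k,3d_v)\,x_v^2$ for all $x\in\mathbb R^S$.*

*Proof.* Let $\sigma_+$ and $\sigma_-$ be the sums of the positive and the negative parts of $x_ux_v$ over ordered pairs $u\sim v$. Sum $(\sum_{v\in K}x_v)^2\ge0$ over all keys and all their blocks $K$ in $S$ with $|K|\ge2$. Each conflicting pair lies in one, two or three of these blocks, and each $v$ lies in at most $\min(k,3d_v)$ of them. Hence
$$0\le\sum_v\min(k,3d_v)x_v^2+3\sigma_+-\sigma_-.$$
It remains to note that $x^\top\Delta x\ge\sigma_++\sigma_-$ and $x^\top Ax=\sigma_+-\sigma_-$. ∎

For a real function $F$ on sets of facts, the generator of the run is $\mathcal LF(S)=\sum_o(F(S\setminus o)-F(S))$, where $o$ ranges over the moves of $S$. For $v\in S$, let $\nabla_vF(S)=F(S)-F(S\setminus\{v\})$, and put
$$\Phi_F(S)=\sum_{v\in S}(\nabla_vF(S))^2,\qquad\Psi_F(S)=\sum_{v\in S}\ \sum_{u\in S,\,u\sim v}(\nabla_u\nabla_vF(S))^2.$$
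The key step is a curvature inequality whose constant does not depend on the degrees.

**Lemma 4.3.** *If $\mathsf{ov}(\Sigma)\le3$, then for every $F$, at every $S$,*
$$\mathcal L\Phi_F-2\sum_{v\in S}\nabla_vF\cdot\nabla_v\mathcal LF\ \ge\ \tfrac16\Psi_F-5k\,\Phi_F.$$

It says that, in the Euclidean norm, the influence of the facts on the future of the run does not grow over short times. A martingale argument then gives the following.

**Proposition 4.4.** *Let $\mathsf{ov}(\Sigma)\le3$ and fix $m$. For every $D$ and every consistent $W\subseteq D$ with $|W|\le m$, with probability $1-n^{-\omega(1)}$ uniformly in $D$ and $W$,*
$$Z_W\le b\cdot p_W,\qquad\text{where }b=e\,(e^3\log^6n)^{km}.$$

Both proofs are in Appendix A.

*Proof of Theorem 4.1.* Item (2) is the case $w\le1$ of item (1), since $\mathsf P=0$ when there is no witness. We may assume that $n$ is large.

Let $W_1,\dots,W_w$ be the witnesses. For each $i$, independently, sample $(\bar Z_{W_i},R_{W_i})$. Let $\chi_i$ indicate that $W_i$ is the first witness in the list contained in $R_{W_i}$, and put $V=\sum_i\bar Z_{W_i}\chi_i$. Computing $V$ takes expected time $\tilde O(w(n+w))$. By Lemma 3.1, $\mathbb EV=\mathsf P$.

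Conditional expectation does not increase second moments, and $Z_{W_i}\le1$. Proposition 4.4 therefore gives
$$\mathrm{Var}\,V\le\sum_i\mathbb E[Z_{W_i}^2\chi_i]\le b\sum_ip_{W_i}\,\mathbb E[Z_{W_i}\chi_i]+w\,n^{-\omega(1)}\le(b+1)\mathsf P^2.$$
The last step uses $p_{W_i}\le\mathsf P$, $w\le n^m$, and Proposition 3.3. Average $O(b/\epsilon^2)$ copies of $V$, aborting if this takes more than a large constant times the expected time. Then return the median of $O(\log\frac1\delta)$ such averages. ∎

## 5 Large Overlap

We now show that Theorem 4.1 covers all the easy sets of keys. For a relation name $R$, consider the full CQ
$$Q_m:\quad\mathrm{Ans}(\bar x_1,\dots,\bar x_m)\ \text{:-}\ R(\bar x_1),\dots,R(\bar x_m),$$
which asks whether $m$ given facts survive.

**Theorem 5.1.** *Assume rETH. There are absolute constants $\gamma>0$ and $m_0$ such that, in each of the following cases, no bounded-error algorithm approximates $\mathsf{OCQA}(\Sigma,M_\Sigma^{\mathsf{uo}},Q_m)$ within a factor $n^{\gamma M}$ in time $O(n^{\gamma M})$, provided that $M\ge m_0$.*

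1. *$\Sigma$ is any set of keys with $\mathsf{ov}(\Sigma)\ge4$, $R$ attains the overlap, and $M=m$.*
2. *$\Sigma$ consists of the $k\ge5$ keys $\{A_1\},\dots,\{A_k\}$ of $R(A_1,\dots,A_k,A^\star)$, and $M=(k-4)m$.*

Item (2) includes atomic queries when $k$ is large. Item (1) needs self-joins. Indeed, different relations are repaired independently, so for a self-join-free full CQ we can estimate one factor per atom with $\tilde O(n^k)$ samples.

Both items follow from one reduction. Asymptotics refer to $r\to\infty$, with $\Sigma$ and $M$ fixed.

**Proposition 5.2.** *There is an absolute constant $\kappa$ such that the following holds in both cases. Given a 3CNF formula $\varphi$ with $r$ variables, put $N=2^{\lceil\kappa r/M\rceil}$. In time $N^{1+o(1)}$ we can build a database $D$ and a consistent set $W\subseteq D$ of $m$ facts such that*

- *$p_W\ge N^{-M/400-o(1)}$ if $\varphi$ is satisfiable, and*
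- *$p_W\le N^{-M/100+o(1)}$ otherwise.*

*Proof of Theorem 5.1.* For $\gamma\le1/400$, comparing the approximation with $N^{-M/160}$ decides $\varphi$. This takes time $2^{\kappa(\gamma+1/M+o(1))r}$, which contradicts rETH for small $\gamma$ and large $M$. ∎

The rest of the section proves Proposition 5.2. The database contains one *switch* per variable. In a switch, two groups of facts compete, and their relative imbalance grows as $(Nt)^{6/11}$ times its initial value. Since $6/11>1/2$, an early fluctuation outgrows all later noise and selects the winner. A circuit then checks whether the winners satisfy $\varphi$, and if they do, it makes $W$ much more likely to survive.

**Step 1: The Database.** Let $K_1,\dots,K_4$ be keys of $R$ that omit an attribute $A^\star$; in case (2), take $K_j=\{A_j\}$. A *point* is a tuple $\bar a\in\mathbb N^4$. Two points are *adjacent* if they differ in exactly one coordinate. A fact *at* $\bar a$ has a unique value on $A^\star$, and the value $(a_j)_{j:A\notin K_j}$ on every other attribute $A$.

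Facts at the same point conflict. Facts at points that differ on the coordinates $J\ne\emptyset$ agree exactly on $\bigcap_{j\in J}K_j$. By minimality of the keys, they conflict if and only if $|J|=1$. We call the set of facts at a point $u$ a *class*, and denote its size by $\mu_u$.

Assume that $\varphi$ has no repeated clauses, and put $\ell=\log N=\Theta(r)$. Build a circuit of size $O(\ell^3)$ and depth $O(\log\ell)$ from NAND gates of fan-in and fan-out at most two. It has two inputs $\mathsf{pos}_i,\mathsf{neg}_i$ for each variable $x_i$, each of fan-out at most one. It reads the literal $x_i$ as $\mathsf{pos}_i$ and the literal $\neg x_i$ as the negation of $\mathsf{neg}_i$. It evaluates $\varphi$ by balanced trees of ANDs and ORs, and has $M$ output gates that each compute $\neg\varphi$. Signals are copied by double negations.

We realize this circuit by the following graph.

- A *switch* is the cube $\{0,1\}^4$ without $0000$ and $1111$. It is bipartite, with six points of degree four on one side and eight points of degree three on the other. Let $\mathsf y$ be its point $1000$.
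- The *module of a variable* is a switch with three more points $\mathsf s,\mathsf{pos},\mathsf{neg}$, and directed edges $\mathsf y\to\mathsf s$, $\mathsf s\to\mathsf{pos}$, and $\mathsf s\to\mathsf{neg}$.
- The *module of a gate* is a directed edge from a *first* to a *second* point.
- A *wire* is a directed path with eight edges. It leads from $\mathsf{pos}$, $\mathsf{neg}$, or a second point, to a first point.

The second points of the output gates are the *outputs*. Directed edges lead from *parents* to *children*. Appendix B.1 realizes this graph by points, with no further adjacencies. The sizes of the classes are as follows, rounded up.

| Point | Size |
|---|---|
| switch point of degree $d$ in the switch | $2(d-1)N$ |
| $\mathsf s$ | $N^{1/5}$ |
| $\mathsf{neg}$ | $N^{1/40}$ |
| $\mathsf{pos}$ | $N^{1/100}$ |
| any other point | $N^{1/100}\ell^{-3j}$ |

Here $j=O(\log\ell)$ is the length of the longest directed path to the point from some $\mathsf{pos}$ or $\mathsf{neg}$. Thus the last row is $N^{1/100-o(1)}$.

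Finally, we add $W$. In case (1), it has one fact per output, placed at a new point adjacent only to that output. In case (2), assign $k-4$ outputs to each of the $m$ facts of $W$. On $A_5,\dots,A_k$ the fact copies one value from each of its outputs, and its other values are new. In both cases $W$ is consistent, its neighbors are the facts at the outputs, and each of these has exactly one neighbor in $W$.

**Step 2: Following the Run.** Consider the run on $D\setminus W$. Let $X_u(t)$ be the number of alive facts of the class $u$, and define
$$H_u(t)=\int_0^tX_u(s)\,ds,\qquad J_u(t)=\mu_u\int_0^t\exp\Big(-\sum_{v\text{ adjacent to }u}H_v(s)\Big)ds.$$
The next lemma, proved in Appendix B.2, holds for arbitrary class sizes.

**Lemma 5.3.** *There are absolute constants $z_0,C$ such that, for every class $u$ and $z\ge z_0$, with probability at least $1-e^{-z}$,*
$$\big|H_u(t)-\log(1+J_u(t))\big|\le C\big(z+\log(1+\mu_ut)\big)\sqrt t\qquad\text{for all }t\le(z+\log\mu_u)^{-4}.$$

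Put $T=\ell^{-10}$. Taking $z=\ell^2$, we see that the following event $\mathcal G$ has probability $1-N^{-\omega(1)}$: for all classes $u$ and all $t\le T$,
$$\tfrac12(1+J_u(t))\le e^{H_u(t)}\le2(1+J_u(t)).$$

For a class $u$ outside the switches, define $I_u$ as $J_u$, but with the sum ranging only over the parents of $u$. Then $I_u$ is concave and $J_u\le I_u$. Put $\nu_{\mathsf s}=N^{1/35}$, $\nu_{\mathsf{neg}}=\mu_{\mathsf{pos}}/e^2$, and $\nu_u=\mu_u/e^2$ otherwise. Every child $v$ of $u$ satisfies $\mu_v\le\nu_u/\ell^2$. We say that $u$ is *off* if $H_u(T)\le1$, and *on* if $I_u(T)\ge\nu_uT$. A class may be neither.

**Lemma 5.4.** *On $\mathcal G$, the following hold for the classes outside the switches.*

1. *If $u$ is not an $\mathsf s$-class and all its parents are off, then $u$ is on.*
2. *If $u$ is on, then its children are off and $e^{H_u(T)}\ge\nu_uT/(2e^2)$.*
3. *In each variable module, $\mathsf{pos}$ is off or $\mathsf{neg}$ is on.*

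*Proof.* (1) There are at most two parents, so $I_u(T)\ge e^{-2}\mu_uT$.

(2) Let $t^*$ be the first time at which $H_v$ reaches $1$ for a child $v$, or $T$ if this does not happen earlier. There are at most two children. By concavity, for $t\le t^*$ we have $J_u(t)\ge e^{-2}I_u(t)\ge e^{-2}\nu_ut$, and hence $e^{H_u(t)}\ge(1+e^{-2}\nu_ut)/2$. For each child $v$ this gives
$$J_v(t^*)\le\mu_v\int_0^{t^*}e^{-H_u}\le2e^2\frac{\mu_v}{\nu_u}\log(1+\nu_u)=O(1/\ell).$$
So $e^{H_v(t^*)}\le2+o(1)<e$, which forces $t^*=T$.

(3) If $\mathsf{pos}$ is not off, then $e<2(1+I_{\mathsf{pos}}(T))$, so $I_{\mathsf{pos}}(T)>1/3$. The two classes have the same parent. Hence $I_{\mathsf{neg}}(T)>\mu_{\mathsf{neg}}/(3\mu_{\mathsf{pos}})=\Omega(N^{3/200})$, which exceeds $\nu_{\mathsf{neg}}T$. ∎

Call an input or a gate *true* if its (second) class is on, and *false* if that class is off. By items (1) and (2), the last interior point of a wire is off if the source of the wire is true, and on if the source is false. Therefore a gate is false if all its inputs are true, and true if some input is false.

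**Step 3: Unsatisfiable Formulas.** On $\mathcal G$, set $x_i$ to false if $\mathsf{pos}_i$ is off, and to true otherwise. In the latter case $\mathsf{neg}_i$ is on, by Lemma 5.4(3). This assignment falsifies some clause, and the circuit evaluates each literal of that clause to false. Hence every output $u$ is on, regardless of the other signals, and $e^{H_u(T)}\ge N^{1/100-o(1)}$. Thus $Z_W\le N^{-M/100+o(1)}$ on $\mathcal G$. Since $Z_W\le1$ always, Lemma 3.1 gives the second bound of Proposition 5.2.

**Step 4: Satisfiable Formulas.** The switches produce every assignment with sufficient probability, as we show in Appendix B.3.

**Lemma 5.5.** *There is an absolute constant $c_0\in(0,1)$ such that, for every assignment, the following holds with probability at least $c_0^r-N^{-\omega(1)}$: the class $\mathsf s$ of each true variable is off, and the class $\mathsf s$ of each false variable is on.*

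Let $\kappa=400\log_2(1/c_0)$, so that $c_0^r\ge N^{-M/400}$. Apply the lemma to a satisfying assignment. On its event and $\mathcal G$, both inputs of each variable carry its truth value, so all outputs are off. Thus the event that all outputs are off has probability at least $\frac12N^{-M/400}$.

This event is determined by the run up to time $T$. On it, $\int_0^T\lambda_W(S_t)\,dt\le2M$, and each output has $X_u(T)\le H_u(T)/T\le1/T$. By Lemma 3.2, the conditional expectation of $\int_T^\infty\lambda_W(S_t)\,dt$ is at most $M(\log(1+1/T)+3)=o(\log N)$. Jensen's inequality gives $p_W\ge N^{-M/400-o(1)}$. This completes the proof of Proposition 5.2. ∎

## 6 Future Work

Three questions remain open: (i) whether, for overlap at most three, acyclic self-join-free CQs with projections can be approximated in near-linear time without listing their witnesses; (ii) whether the factor $(\log n)^{O(km)}$ in Theorem 4.1 can be replaced by a constant; and (iii) whether, for overlap at least four, atomic queries already need superlinear time.

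## References

[1] M. Arenas, L. Bertossi, J. Chomicki. Consistent query answers in inconsistent databases. PODS 1999.

[2] D. Bakry, M. Émery. Diffusions hypercontractives. Séminaire de Probabilités XIX, 1985.

[3] M. Calautti, M. Console, A. Pieris. Counting database repairs under primary keys revisited. PODS 2019.

[4] M. Calautti, L. Libkin, A. Pieris. An operational approach to consistent query answering. PODS 2018.

[5] M. Calautti, E. Livshits, A. Pieris, M. Schneider. Uniform operational consistent query answering. PODS 2022; arXiv:2204.10592.

[6] M. Calautti, E. Livshits, A. Pieris, M. Schneider. Combined approximations for uniform operational consistent query answering. arXiv:2312.08038 and arXiv:2508.15814.

[7] S. A. Cook. A taxonomy of problems with fast parallel algorithms. Information and Control 64, 1985.

[8] S. N. Ethier, T. G. Kurtz. *Markov Processes: Characterization and Convergence*, Chapter 11. Wiley, 1986.

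[9] D. A. Freedman. Bernard Friedman's urn. Ann. Math. Statist. 36, 1965.

[10] D. A. Freedman. On tail probabilities for martingales. Ann. Probab. 3, 1975.

[11] R. Fung, K.-C. Chang. Weighing and integrating evidence for stochastic simulation in Bayesian networks. UAI 1989.

[12] R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. J. Comput. Syst. Sci. 62, 2001.

[13] R. M. Karp, M. Luby, N. Madras. Monte-Carlo approximation algorithms for enumeration problems. J. Algorithms 10, 1989.

[14] J. F. C. Kingman, S. E. Volkov. Solution to the OK Corral model via decoupling of Friedman's urn. J. Theoret. Probab. 16, 2003.

[15] J. Salez. Cutoff for non-negatively curved Markov chains. arXiv:2102.05597.

[16] S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. Ann. Statist. 23, 1995.

[17] Y. Yoshida, S. Zhou. Sensitivity analysis of the maximum matching problem. arXiv:2009.04556.

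## A Proofs of Section 4

### A.1 Proof of Lemma 4.3

Fix $S$, and let $\Xi$ be the left-hand side of the inequality. Write $g_v=\nabla_vF(S)$. For a move $o\not\ni v$, put $\theta_{v,o}=\nabla_vF(S)-\nabla_vF(S\setminus o)$. For $u\sim v$, put $h_{uv}=\theta_{v,\{u\}}=\nabla_u\nabla_vF(S)$, which is symmetric in $u$ and $v$.

Let $q_v$ be the average of $h_{uv}$ over $u\sim v$, with $q_v=0$ if $d_v=0$. Then $q^\top\Delta q\le\Psi_F$. Let $\Theta$ be the sum of $\theta_{v,o}^2$ over all $v$ and all *pair* moves $o\not\ni v$.

**Step 1: An Identity.** For $u\sim v$ we have $F(S)-F(S\setminus\{u,v\})=g_u+g_v-h_{uv}$. Separating the moves that contain $v$ from the others gives
$$\nabla_v\mathcal LF=-\sum_{o\not\ni v}\theta_{v,o}-g_v-\sum_{u\sim v}(g_u+g_v-h_{uv}),$$
$$\mathcal L\Phi_F=\sum_v\sum_{o\not\ni v}\big((g_v-\theta_{v,o})^2-g_v^2\big)-\sum_v(d_v+1)g_v^2.$$
With $G=\Delta+2A$, it follows that
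$$\Xi=\sum_v\sum_{o\not\ni v}\theta_{v,o}^2+|g|^2+g^\top Gg-2g^\top\Delta q\ \ge\ \Theta+\Psi_F+g^\top Gg-2g^\top\Delta q.\tag{1}$$

**Step 2: Completing the Square.** Apply Lemma 4.2 to $x=g-q/3$. Since $x_v^2\le3g_v^2+q_v^2/6$, we get $x^\top Gx\ge-3k|g|^2-\frac12q^\top\Delta q$. Moreover, $q^\top Gq\le3q^\top\Delta q$ and $G=3\Delta+2(A-\Delta)$. Hence
$$g^\top Gg=x^\top Gx+\tfrac23g^\top Gq-\tfrac19q^\top Gq\ \ge\ -3k|g|^2-\tfrac56\Psi_F+2g^\top\Delta q+\tfrac43g^\top(A-\Delta)q.\tag{2}$$

**Step 3: The Last Term.** If $u$ and $v$ are distinct neighbors of a fact $f$, then expanding the definitions gives
$$h_{fv}-h_{fu}=\theta_{v,\{f,u\}}-\theta_{u,\{f,v\}}.$$
Each pair move has two choices for $f$. Summing over unordered pairs $\{u,v\}$ of neighbors of $f$, we obtain
$$\sum_fd_f\sum_{v\sim f}(h_{fv}-q_f)^2=\sum_f\sum_{\{u,v\}}(h_{fv}-h_{fu})^2\le4\Theta.$$
Also $\sum_{f\sim v}1/d_f\le k$ for every $v$, because if a block of $v$ has $j$ other facts, then each of them has degree at least $j$. By the Cauchy–Schwarz inequality,
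$$|g^\top(A-\Delta)q|=\Big|\sum_v\sum_{f\sim v}g_v(q_f-h_{fv})\Big|\le\sqrt k\,|g|\cdot2\sqrt\Theta.$$
Thus $\frac43|g^\top(A-\Delta)q|\le\Theta+2k|g|^2$. Together with (1) and (2), this gives $\Xi\ge\frac16\Psi_F-5k|g|^2$. ∎

### A.2 Proof of Proposition 4.4

Here constants may depend on $k$ and $m$. Put $T=\log^{-6}n$ and $z=\log^2n$. Let $\Pi_t=e^{t\mathcal L}$ be the semigroup of the run on $D\setminus W$, and define
$$F(S)=\sum_{f\in W}d_f(S),\qquad Y=\int_0^TF(S_t)\,dt,\qquad U_\tau=\int_0^\tau\Pi_tF\,dt.$$
We have $Z_W\le e^{-Y}$. By Jensen's inequality and Lemma 3.2,
$$p_W\ge\exp\big(-\mathbb EY-km(\log(1/T)+3)\big).$$
So it suffices to show that $Y\ge\mathbb EY-1$ with probability $1-n^{-\omega(1)}$.

**Step 1: First Differences.** By Lemma 4.3, the function $s\mapsto e^{5ks}\Pi_s\Phi_{\Pi_{t-s}F}$ is non-decreasing on $[0,t]$. Hence $\Phi_{\Pi_tF}\le e^{5kt}\Pi_t\Phi_F$. Since $\Phi_F\le mF$, Lemma 3.2 gives $\Pi_t\Phi_F\le km^2/t$ at every state. By the triangle inequality for the Euclidean norm, at every state and for all $\tau\le T$,
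$$\Phi_{U_\tau}\le\Big(\int_0^\tau O(t^{-1/2})\,dt\Big)^2=O(T).\tag{3}$$

**Step 2: Second Differences.** We have $\partial_\tau U_\tau=\mathcal LU_\tau+F$. By Lemma 4.3 and the Cauchy–Schwarz inequality,
$$\frac d{ds}\Pi_s\Phi_{U_{\tau-s}}\ge\Pi_s\Big(\tfrac16\Psi_{U_{\tau-s}}-5k\Phi_{U_{\tau-s}}-2\sqrt{\Phi_{U_{\tau-s}}\Phi_F}\Big).$$
Integrate over $s\in[0,\tau]$. The left-hand side gives $-\Phi_{U_\tau}\le0$. Using (3) and $\Pi_s\sqrt{\Phi_F}=O(s^{-1/2})$, we get $\int_0^\tau\Pi_s\Psi_{U_{\tau-s}}\,ds=O(T)$ at every state and for all $\tau\le T$. By Khasminskii's lemma, with probability at least $1-2e^{-z}$,
$$\int_0^T\Psi_{U_{T-s}}(S_s)\,ds=O(Tz).\tag{4}$$

**Step 3: Degrees.** The number of alive facts in a block takes each value $i$ at most once, and leaves it at rate at least $i(i+1)/2$. So, from any state, the expected time during which it is at least $j$ is at most $2/j$. By Khasminskii's lemma, this time is at most $4z/j$ for all blocks and all $j\le n$, except with probability $2kn^2e^{-z}$. The maximum degree $d^*(s)$ in $S_s$ is then at most $\min(n,4kz/s)$, so
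$$\int_0^Td^*(s)\,ds=O(z\log n).\tag{5}$$

**Step 4: The Martingale.** Let $\mathcal M_s=\int_0^sF(S_t)\,dt+U_{T-s}(S_s)$. This is a martingale with $\mathcal M_0=\mathbb EY$ and $\mathcal M_T=Y$. A move removes at most two facts, so by (3) its jumps are $O(\sqrt T)=O(\log^{-3}n)$.

With $g$ and $h$ defined as in Appendix A.1 for the function $U_{T-s}$, the quadratic variation grows at rate
$$\sum_vg_v^2+\sum_{\{u,v\}:\,u\sim v}(g_u+g_v-h_{uv})^2\le(1+3d^*(s))\,\Phi_{U_{T-s}}+2\Psi_{U_{T-s}}.$$
By (3), (4), and (5), $\langle\mathcal M\rangle_T=O(Tz\log n)=O(\log^{-3}n)$ with probability $1-n^{-\omega(1)}$. Freedman's inequality now gives $|Y-\mathbb EY|\le1$ with probability $1-n^{-\omega(1)}$. ∎

## B Proofs of Section 5

### B.1 Placing the Points

Each module uses its own private copy of the values $0,1,2$. In a variable module, put $\mathsf s=2000$, $\mathsf{pos}=2200$, and $\mathsf{neg}=2020$. In a gate module, the first and second points are $0000$ and $0001$. This gives exactly the required edges inside the modules, and none between them.

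A *line* is the set of points obtained from a point by varying one coordinate. The *ports* are the lines in coordinate 4 through $\mathsf{pos}$ and $\mathsf{neg}$, and the lines in coordinates 1 and 2 through the points of the gates. Each port contains exactly one module point. Assign distinct ports to all the ends of wires.

Each wire $\bar a_0,\dots,\bar a_8$ has a private new value. In its first four steps, replace the coordinates of the source by this value one at a time, starting with the coordinate of the source port. In the last four steps, replace them by the coordinates of the destination, ending with the coordinate of the destination port. Choose the orders so that the fourth and fifth steps change different coordinates.

We check that there are no further adjacencies.

- On the same half of a wire, $\bar a_i$ and $\bar a_j$ differ in $|i-j|$ coordinates.
- For $i<4<j$, they differ wherever either of them lacks the private value. This includes at least two coordinates.
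- Suppose that an interior point of a wire is adjacent to a module point or to an interior point of another wire. Then it has exactly one private coordinate, and the other point lies on its port. As each port is used only once, the other point is the corresponding end of the wire.

In case (1), each fact of $W$ is placed at a point with a new value on an unused port of its output. The last argument applies to these points as well. ∎

### B.2 Proof of Lemma 5.3

Drop the subscript $u$. Let $\Lambda$ be $H$ plus the sum of $H_v$ over the adjacent classes, and put $x=\mu e^{-\Lambda}$. Each alive fact of the class is removed at rate exactly $\Lambda'$, where its singleton clock makes up for the fact not being its own neighbor. Hence $\mathcal M=Xe^\Lambda$ is a local martingale with $\mathcal M_0=\mu$.

**Step 1: The Number of Alive Facts.** Let $j^*\le\log\mu+1$ be the least integer $j\ge1$ with $(z+j)^2e^j>\mu$. For $1\le j<j^*$, put $a_j=(z+j)\sqrt{\mu e^j}\le\mu$. Stop $\mathcal M$ when $\Lambda$ reaches $j$ or $|\mathcal M-\mu|$ reaches $a_j$. Until then, its jumps are at most $2e^j$. Its quadratic variation grows at rate at most $2e^{2\Lambda}X\Lambda'\le4\mu e^\Lambda\Lambda'$, and so stays below $4\mu e^j$.

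By Freedman's inequality, the deviation $a_j$ is reached with probability at most $2e^{-(z+j)^2/12}$. For large $z$, these probabilities sum to at most $e^{-z}$. Assume that no such deviation occurs.

While $\Lambda\le j^*-1$, taking $j=\lceil\Lambda\rceil$ gives $|X-x|\le(z+\Lambda+1)\sqrt{ex}$. Afterwards, both $X$ and $x$ are at most $2\mu e^{1-j^*}=O((z+\log\mu)^2)$, since they are non-increasing. Thus, at all times,
$$|X-x|=O\big((z+\Lambda)\sqrt x+(z+\log\mu)^2\big).\tag{6}$$

**Step 2: Integrating.** Put $\Gamma=H-\log(1+J)$. Then $J'/(1+J)=xe^\Gamma$, and therefore
$$\Gamma'=(X-x)+x(1-e^\Gamma).$$
The last term has the sign opposite to that of $\Gamma$, so $|\Gamma(t)|\le\int_0^t|X-x|$.

Since $J$ is concave and $J'\le\mu$, we have $J'/(1+J)\le\mu/(1+\mu t)$. As long as $|\Gamma|\le1$, this gives $\Lambda\ge\log(1+\mu t)-1$. The function $\Lambda\mapsto(z+\Lambda)e^{-\Lambda/2}$ is decreasing, and $(z+\log\mu)^2\le t^{-1/2}$ in the stated range of $t$. So the right-hand side of (6) is $O((z+\log(1+\mu t))/\sqrt t)$.

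Integration gives the claimed bound as long as $|\Gamma|\le1$. For large $z_0$, the bound is less than $1$ throughout the range. By continuity, it holds throughout the range. ∎

### B.3 Proof of Lemma 5.5

In each switch, designate one side as the *winners* and the other as the *losers*, so that $\mathsf y$ is a winner exactly when the variable is true. Let $p$ and $q$ be the degrees in the switch of winners and losers, so $\{p,q\}=\{3,4\}$. We choose a large absolute constant $B\ge1$ at the end. The constants $c,C$, and those in $O(\cdot)$, are absolute and independent of $B$.

**Step 1: Isolating the Switches.** Let $S^\circ$ be the run on the switches alone, driven by the same clocks as $S$. In $S^\circ$, the switches are independent.

Two runs that differ by one fact differ by at most one fact forever (cf. [17]). Indeed, a move that applies to only one of them contains the extra fact $v$. If it is $\{v\}$, the runs merge, and if it is $\{v,v'\}$, they now differ by $v'$. Hence $S_t$ and $S^\circ_t$ always differ by at most $N_0=N^{1/5+o(1)}$ facts, the number of facts outside the switches.

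**Step 2: An Early Fluctuation.** On the time scale $s=Nt$, an isolated switch is a density-dependent Markov chain. Up to corrections of order $1/N$ in the normalized rates, its transitions are the removal of two facts of one class $u$, at rate $Nx_u^2/2$, and of one fact from each of two adjacent classes, at rate $Nx_ux_v$. Here $x_u=X_u/N$. The limit equations $x_u'=-x_u(x_u+\sum_{v\text{ adjacent to }u}x_v)$ have the solution $x_u(s)=2(d_u-1)/(1+22s)$, where $d_u$ is the degree of $u$ in the switch.

Put $t_0=1/(22N)$. By Kurtz's central limit theorem [8], the vector $\big((X^\circ_u(t_0)-(d_u-1)N)/\sqrt N\big)_u$ converges in law to a centered Gaussian. Its covariance is the integral of the instantaneous jump covariance, transported by the invertible linearized flow. It is nonsingular, since the removals inside the classes already make the jump covariance positive definite.

Define
$$\mu_+=(p-1)(N+B\sqrt N),\qquad\mu_-=(q-1)N.$$
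For large $N$, with probability at least some $2c_0>0$ depending only on $B$, all winners of the isolated switch have at least $\mu_++\sqrt N$ facts at time $t_0$, and all losers have at most $\mu_--\sqrt N$. By Step 1, in $S_{t_0}$ the winners then have at least $\mu_+$ facts and the losers at most $\mu_-$.

**Step 3: Controlling Later Noise.** Restart time at $t_0$. In this step and the next, $H_u$ and $J_u$ refer to the restarted runs.

Apply Lemma 5.3 with a large constant $z$ to the 14 classes of each isolated switch. Given the state at $t_0$, all 14 bounds hold with probability at least $1/2$. By independence, these bounds and the events of Step 2 hold for all switches with probability at least $c_0^r$. Also apply Lemma 5.3 with $z=\ell^2$ to all non-empty classes of the restarted run $S$, which fails with probability $N^{-\omega(1)}$.

On these events, with $\xi(t)=C\sqrt t\,\log^2(2+Nt)$, we claim that for all switch classes $u$ and all $t\le T$,
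$$|H_u(t)-\log(1+J_u(t))|\le\xi(t),\qquad H_{\mathsf s}(t)\le\xi(t)+\mu_{\mathsf s}\int_0^te^{-H_{\mathsf y}}.\tag{7}$$
Here $\mu_{\mathsf s}=\lceil N^{1/5}\rceil$ is the original size. For $t\ge N^{-1/2}$, both inequalities follow from the bounds with $z=\ell^2$.

Now let $t\le N^{-1/2}$. The second inequality holds since $H_{\mathsf s}(t)\le\mu_{\mathsf s}t\le\sqrt t$. For the first, Step 1 gives $|H_u-H_u^\circ|\le N_0t$ and
$$1+J_u\le e^{N_0t}(1+J^\circ_u+N_0t)\le e^{2N_0t}(1+J_u^\circ),$$
and symmetrically. As $3N_0t\le\sqrt t$, the bound for the isolated switch transfers to $S$.

**Step 4: The Winners Win.** The argument is now deterministic. Fix a switch. Let $\zeta=H_{\mathsf s}$ if $\mathsf y$ is a winner, and $\zeta=0$ otherwise. Let $\alpha_0(t)$ be the minimum of $e^{H_u(t)}$ over the winners, and $\beta_0(t)$ its maximum over the losers. Define
$$\alpha(t)=1+\mu_+\int_0^t\beta_0^{-p},\qquad\beta(t)=1+\mu_-\int_0^t\alpha_0^{-q}.$$
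By (7), $\alpha_0\ge e^{-\xi-\zeta}\alpha$ and $\beta_0\le e^\xi\beta$. Therefore
$$\alpha'\ge\mu_+e^{-p\xi}\beta^{-p},\qquad\beta'\le\mu_-e^{q(\xi+\zeta)}\alpha^{-q}.\tag{8}$$

Put $\phi=\alpha^{1-q}$ and $\rho=7(\xi+\zeta)$. Define $\theta$ by $1-\theta=N/(N+B\sqrt N)$, so that $B/(2\sqrt N)\le\theta\le1/2$ for large $N$. By (8),
$$-(\beta^{1-p})'\le(1-\theta)\,e^\rho\,(-\phi').$$
Integrating, we get
$$\beta^{1-p}\ge\theta+(1-\theta)\phi-\mathcal E,\qquad\text{where }\mathcal E(t)=\int_0^t(e^\rho-1)(-\phi').$$

Let $t^*\le T$ be maximal such that $\mathcal E\le\theta/2$ and $\zeta\le1$ on $[0,t^*]$. On this interval,
$$\beta^{1-p}\ge(\theta+\phi)/2,\qquad\alpha'\ge cN(\theta+\phi)^{p/(p-1)}.\tag{9}$$
Dropping $\theta$ and integrating gives $\alpha^{11/(p-1)}\ge1+cNt$, since $pq-1=11$. As $(p-1)(q-1)=6$, it follows that $\phi\le(1+cNt)^{-6/11}$. Integration by parts gives
$$\int_0^{t^*}\xi\,(-\phi')\le\int_0^\infty(1+cNt)^{-6/11}\,\xi'(t)\,dt=O(N^{-1/2}).\tag{10}$$
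The integral converges because $6/11>1/2$.

If $\mathsf y$ is a winner, we must also bound $\zeta$. In this case $p=3$ and $\phi=\alpha^{-3}$. By (9), we have both $\alpha\ge(1+cNt)^{2/11}$ and $\alpha\ge1+cN^{1/4}t$. Hence
$$\int_0^{t^*}\alpha^{-1}=O(N^{-1/4}\ell),\qquad\int_0^{t^*}\alpha^{-4}=O(N^{-3/4}),$$
where the second integral is split at $t=N^{-1/12}$. By (7), $\zeta(t)\le\xi(t)+C\mu_{\mathsf s}\int_0^t\alpha^{-1}$. So $\zeta(t^*)=o(1)$ and, by (10) and another integration by parts,
$$\int_0^{t^*}\zeta\,(-\phi')\le O(N^{-1/2})+C\mu_{\mathsf s}\int_0^{t^*}\alpha^{-4}=O(N^{-1/2}).$$

In both cases, $\mathcal E(t^*)=O(N^{-1/2})$ and $\zeta(t^*)=o(1)$. Choose $B$ so large that $\mathcal E(t^*)<\theta/2$. By continuity, $t^*=T$. If $\mathsf y$ is a winner, we conclude that $H_{\mathsf s}(T)=o(1)$. If $\mathsf y$ is a loser, then $p=4$, and (9) gives
$$e^{H_{\mathsf y}(T)}\le e^{\xi(T)}(2/\theta)^{1/3}=O(N^{1/6}).$$

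**Step 5: Conclusion.** Return to the original time. The interval $[0,t_0]$ adds $o(1)$ to $H_{\mathsf s}$ and $O(1)$ to $H_{\mathsf y}$. For a true variable, $H_{\mathsf s}(T)=o(1)$, so $\mathsf s$ is off. For a false variable,
$$I_{\mathsf s}(T)\ge\mu_{\mathsf s}Te^{-H_{\mathsf y}(T)}=\Omega(N^{1/30})\,T\ge\nu_{\mathsf s}T,$$
so $\mathsf s$ is on. ∎
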